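# Abelian theorems for Volterra stochastic volatility models with application to the recovery of roughness and jumps from low-frequency returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary affine Volterra models of Heston type, including the rough Heston model, with Lévy jumps in both price and variance. The kernel is any integrable and square-integrable function with a nonnegative, nonincreasing resolvent of the first kind. The variance has a positive drift and square-integrable jumps, and the leverage satisfies $|\rho|<1$. We prove two Abelian theorems for the joint characteristic function of the returns. They imply that the law of the returns on one fixed grid determines the entire model: the kernel at all time scales, including those below the sampling step, the leverage, the drifts and the joint Lévy measure. In particular, the roughness and the jump activity of volatility are identified simultaneously. We obtain a consistent estimator of the model on compact parameter sets. Under a second-order condition on the kernel and mild moment and tail bounds, we also give an explicit estimator of the Hurst index with a logarithmic rate, which is not claimed to be optimal.

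*Keywords:* affine Volterra model, rough volatility, Abelian theorem, aliasing, Blumenthal-Getoor index

## 1 Introduction

Let a log-price $X$ and its variance $V$ follow the stationary *affine Volterra model* with jumps

$$dX_t=(a_X+b_XV_t)\,dt+\sqrt{V_t}\,dW_{1,t}+dZ_{1,t},\tag{1}$$

$$V_t=\int_{-\infty}^tK(t-s)\big(a_V\,ds+\sqrt{V_s}\,dW_{2,s}+dZ_{2,s}\big).\tag{2}$$

Here $W_1,W_2$ are Wiener processes with correlation $\rho$. The pair $(Z_1,Z_2)$ is a pure jump Lévy process with Lévy measure $\nu$ on $\mathbb R\times\mathbb R_+$, and $Z_2$ is the sum of its jumps. Mean reversion and the volatility of volatility are absorbed in the kernel $K$. An exponential kernel gives the Heston-like models of Belomestny and Panov, 2011. Kernels that behave like $t^{H-1/2}$ at zero give rough volatility with Hurst index $H$ (Gatheral, Jaisson and Rosenbaum, 2018; El Euch and Rosenbaum, 2019). The probabilistic theory of such models is developed in Abi Jaber, Larsson and Pulido, 2019, Abi Jaber, 2021, Bondi, Livieri and Pulido, 2024, and Friesen and Jin, 2024.

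The fine structure of volatility is described by $H$ and by the Blumenthal-Getoor (BG) index of $Z_2$. Both are defined at infinitesimal scales, and roughness and jumps can imitate each other (Abi Jaber and De Carvalho, 2024). Inference on $H$ therefore usually relies on high-frequency data (Chong et al., 2024; Chong and Todorov, 2024), or on a parametric model that ties short lags to long ones (Bolko et al., 2023). If only $X_0,X_\Delta,X_{2\Delta},\dots$ are observed and $\Delta$ is fixed, one faces the *aliasing* problem of Phillips, 1973 and Hansen and Sargent, 1983: different continuous-time models may produce the same law of the data.

Belomestny and Panov, 2011, building on Belomestny, 2010, showed that some fine structure survives low-frequency sampling. For an exponential kernel and BG indexes at most one, their Abelian theorem gives the expansion $-\tau_1u-\tau_2u^\alpha(1+o(1))$ for the log-modulus of the characteristic function (c.f.) of one return. The exponent $\alpha$ is the larger of the BG indexes of $Z_1$ and $Z_2$, and it can be estimated at a logarithmic rate. Belomestny, 2011 treats the Lévy density in partially observed Markovian affine models. For the rough Heston model, a large-frequency formula for a single return is stated, without rigorous proof, by Boyarchenko, de Innocentis and Levendorskiĭ, 2025. These works leave open how much of the model the low-frequency data determine.

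Our main result, Theorem 3.1, is that they determine all of it, under the assumptions (AK), (AE) and (AM) below. The kernel need not be parametric, analytic or completely monotone. Price jumps may have any activity and any dependence on the volatility jumps. We know of no earlier nonparametric identification of the kernel in (2) at a fixed sampling step, even without jumps.

The key is to give two returns large frequencies of *different orders*. Take $\Delta=1$ and $\rho=0$, and let $\phi$ be the joint c.f. of two consecutive returns. We show that, as $U\to\infty$,

$$-\frac1{\sqrt U}\log\frac{\phi(w\sqrt U,U)}{\phi(w\sqrt U,0)\,\phi(0,U)}\longrightarrow a_V\int_0^1\Big(\sqrt{w^2+2\ell(t)}-w-\sqrt{2\ell(t)}\Big)dt,\qquad w>0.\tag{3}$$

Here $\ell(t)$ is the decrease of the resolvent density of $K$ between $t$ and $t+1$. The jumps have disappeared from the limit. Moreover, the limit determines the distribution of the positive values of $\ell$ *inside* a sampling interval. A second Abelian theorem shows that a very large frequency resets the volatility to zero, and this separates the remaining parameters.

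Section 2 states the Abelian theorems, and Section 3 applies them to identification and estimation. Section 4 concludes. The proofs are in Section 5 and rest on the lemmas of Section 6. The Appendix proves the transform formula and existence.

## 2 Abelian theorems

We work under the following assumptions.

**(AK)** $K\in L^1(\mathbb R_+)\cap L^2(\mathbb R_+)$ and

$$\Big(\int_0^\infty e^{-zt}K(t)\,dt\Big)^{-1}=b+\mu z+\int_0^\infty(1-e^{-zy})\,m(dy),\qquad z\ge0,$$

where $b>0$, $\mu\ge0$, and $m$ is a measure on $(0,\infty)$ with $\int(1\wedge y)\,m(dy)<\infty$.

**(AE)** $a_V>0$ and $|\rho|<1$.

**(AM)** $\int(y+y^2)\,\nu(dx,dy)<\infty$.

Put $\Pi(t)=m((t,\infty))$. Then (AK) says that $K$ has the nonnegative and nonincreasing resolvent of the first kind $\mu\delta_0+(b+\Pi(t))dt$. This is the usual structural condition for keeping $V$ nonnegative. Exponential kernels correspond to $m=0$. The rough Heston model corresponds to $\mu=0$ and $\Pi(t)=\beta t^{-H-1/2}$.

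By a solution of (2) we mean a predictable process $V\ge0$ with bounded mean that satisfies (2) for almost every $t$. A weak solution exists by Proposition 7.2. Rescaling time acts bijectively on the parameters and preserves the assumptions, so we set $\Delta=1$ throughout.

For $u\in\mathbb R$ and $\operatorname{Re}\lambda\ge0$, define

$$F(u,\lambda)=-\mathrm ia_Xu+a_V\lambda+\int\big(1-e^{\mathrm iux-\lambda y}+\mathrm iux1_{|x|\le1}\big)\nu(dx,dy),$$

$$R(u,\lambda)=\tfrac12u^2-\mathrm ib_Xu-(b-\mathrm i\rho u)\lambda-\tfrac12\lambda^2 .$$

For a bounded Borel function $u:\mathbb R\to\mathbb R$, let $\psi_u$ be the unique bounded solution with nonnegative real part (Lemma 6.3) of

$$\psi(s)=\int_0^\infty K(t)\,\big[R(u,\psi)+b\psi\big](s+t)\,dt,\qquad s\in\mathbb R.\tag{4}$$

If $u$ has compact support, Proposition 7.1 gives

$$\mathbb E\exp\Big(\mathrm i\int u\,dX\Big)=e^{-\Psi(u)},\qquad\Psi(u)=\int_{\mathbb R}F(u(s),\psi_u(s))\,ds.\tag{5}$$

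Call $u$ a *grid function* if it has compact support and is constant on each interval $(j-1,j]$, $j\in\mathbb Z$. Knowing the law of the returns $Y_j=X_j-X_{j-1}$ is equivalent to knowing $\Psi$ on grid functions. Set

$$\bar\rho=\sqrt{1-\rho^2},\quad\zeta=\bar\rho+\mathrm i\rho,\quad\Lambda(y)=\frac1y\Big(\mu+\int_0^y\Pi\Big),\quad\Phi(z)=\int(2\wedge zy)\,\nu(dx,dy).$$

For integers $k\ge0$ and $M\ge1$, put $\ell(t)=\Pi(t)-\Pi(t+M)$ and

$$\mathcal C_{k,M}(u,U)=\Psi\big(u1_{(-k-1,-k]}+U1_{(0,M]}\big)-\Psi\big(u1_{(-k-1,-k]}\big)-\Psi\big(U1_{(0,M]}\big).$$

All square roots are principal.

**Theorem 2.1.** *Let (AK), (AE) and (AM) hold. For $U\ge2$ and $0\le u\le U$,*

$$\Big|\mathcal C_{k,M}(u,U)-a_V\int_k^{k+1}\Big(\sqrt{\bar\rho^2u^2+2\zeta U\ell(t)}-\bar\rho u-\sqrt{2\zeta U\ell(t)}\Big)dt\Big|\le C\,(u+\sqrt U)\,r(U),\tag{6}$$

*where*

$$r(U)=U^{-1/8}+\Big(\int_0^{U^{-1/4}}\Pi\Big)^{1/2}+\Lambda(U^{1/4})+\frac{\Phi(\sqrt U)}{\sqrt U}\to0,\qquad U\to\infty.$$

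*The constant $C$ depends only on $k$, $M$ and upper bounds for $a_V$, $|b_X|$, $b$, $1/b$, $1/\bar\rho$, $\Lambda(1)$ and $\int y\,d\nu$.*

**Theorem 2.2.** *Let (AK), (AE) and (AM) hold, and let $v$ be a grid function vanishing on $(-\infty,0]$. Then, as $U\to\infty$,*

$$\lim_{M\to\infty}\Big[\Psi\big(U1_{(-M,0]}+v\big)-\Psi\big(U1_{(-M,0]}\big)\Big]=\mathcal J(v)+\frac{\mathcal L(v)}U+o(1/U),$$

*where*

$$\mathcal J(v)=\int_0^\infty F(v,\psi_v)\,ds,\qquad\mathcal L(v)=a_V\Big(2\zeta\mu\,\psi_v(0)+\frac1{\bar\rho}\int_0^\infty\psi_v(t)\,\Pi(t)\,dt\Big).\tag{7}$$

**Discussion** The integral in (6) vanishes for exponential kernels, so it measures the memory of the volatility. In Theorem 2.2, the leading term $\mathcal J$ is the exponent (5) with the entire past removed. The next term $\mathcal L$ is linear in $\psi_v$ and does not involve $\nu$. No regularity of $\nu$ at the origin is needed in either theorem.

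## 3 Identification and estimation

**Theorem 3.1.** *Consider two models (1)-(2) satisfying (AK), (AE) and (AM). If their sequences of returns $(X_{j\Delta}-X_{(j-1)\Delta})_{j\ge1}$ have the same law for one $\Delta>0$, then they have the same $K$ (almost everywhere), $\rho$, $a_V$, $a_X$, $b_X$ and $\nu$.*

By (5), the two models then also have the same law of increments in continuous time.

We turn to estimation from $X_0,\dots,X_n$. For a grid function $u$, let $\phi_n(u)$ be the average of $\exp(\mathrm i\int u(t-j)\,dX_t)$ over those integers $j$ for which this variable is observed. Set $\phi_n(u)=0$ if there are none. Say that a sequence of models converges if

- $b_X$ and $\rho$ converge,
- the finite measures $K(t)dt$ converge weakly,
- $F$ converges locally uniformly.

Fix a metric for this convergence, and an enumeration $u_1,u_2,\dots$ of the grid functions with rational values. We use a minimum distance estimator in the spirit of Neumann and Reiß, 2009.

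**Theorem 3.2.** *Let $\Theta$ be a compact set of models satisfying (AK), (AE) and (AM), on which $a_V+\int y\,d\nu$ is bounded. Any measurable minimizer over $\Theta$ of $\sum_j2^{-j}|\phi_n(u_j)-e^{-\Psi(u_j)}|$ converges in probability to the true model, uniformly on $\Theta$.*

For the Hurst index there is an explicit estimator. Given $0<\eta<1/4$ and $L>1$, let $\mathcal A(\eta,L)$ be the class of models satisfying (AK) with $\mu=0$ and

$$|a_X|,|b_X|\le L,\qquad a_V,b\in[1/L,L],\qquad|\rho|\le1-1/L,\qquad\int(x^2+y^{1-\eta}+y^2)\,d\nu\le L,$$

$$|t^{H+1/2}\Pi(t)-\beta|\le Lt^\eta\quad(t\le1),\qquad\Pi(t)\le Lt^{-\eta}\quad(t\ge1),$$

for some $H\in[\eta,\frac12-\eta]$ and $\beta\in[1/L,L]$.

Put $U_n=(\log n)^{1/3}$, $v_n=U_n^{1/2+\eta/64}$ and

$$\phi_n(u,v)=\frac1{n-1}\sum_{j=1}^{n-1}e^{\mathrm iuY_j+\mathrm ivY_{j+1}},\qquad\mathcal C_n(u)=-\log\frac{\phi_n(u,U_n)}{\phi_n(u,0)\,\phi_n(0,U_n)}.$$

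The logarithm is chosen continuous in $u$ and equal to zero at $u=0$. Define

$$\mathcal Y_n(u)=\mathcal C_n(u)-3\,\mathcal C_n(2u)+2\,\mathcal C_n(4u),\qquad H_n=\frac2{1+\log_2|\mathcal Y_n(v_n)/\mathcal Y_n(2v_n)|}-\frac12.$$

We truncate $H_n$ to $[0,1/2]$ and set it to zero when it is undefined.

**Theorem 3.3.** *There is $C=C(\eta,L)$ such that, for $n\ge3$ and $\varkappa=\eta^2/96$,*

$$\sup_{\mathcal A(\eta,L)}\mathbb E|H_n-H|\le C\log^{-\varkappa}n.$$

**Discussion** By Theorem 3.1, no Lévy jumps allowed in (1)-(2) can reproduce the returns of a model with a different kernel. The BG indexes of $Z_1$ and $Z_2$ are identified separately, whichever is larger.

Theorem 3.2 gives a consistent estimator of every continuous functional on $\Theta$. An example is the BG index $\gamma$ of $Z_2$, provided that throughout $\Theta$

$$|\varepsilon^\gamma\nu(y>\varepsilon)-\beta_0|\le L\varepsilon^\eta\quad(\varepsilon\le1)\qquad\text{for some }\beta_0\in[1/L,L].$$

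Indeed, this bound passes to limits and determines $\gamma$.

The estimator $H_n$ uses only pairs of consecutive returns and requires no estimate of the jumps or the leverage. Its exponent $\varkappa$ is very small and has not been optimized. We prove no lower bound.

## 4 Conclusion

Heston-like affine Volterra models with Lévy jumps that satisfy (AK), (AE) and (AM) have no aliasing. Returns at one sampling step determine the memory and the jumps of the latent variance, and the information on the memory can be read from the joint c.f. at large frequencies. Our results do not cover pure jump volatility, state-dependent jump intensities or the case $|\rho|=1$. The optimal rates of estimation remain open.

## 5 Proofs

Let $(S_x)_{x\ge0}$ be the subordinator with drift $\mu$ and Lévy measure $m$. By (AK),

$$K(t)\,dt=\int_0^\infty e^{-bx}\,\mathrm P(S_x\in dt)\,dx.$$

Hence $S$ is strictly increasing and spends no time in a given Lebesgue null set. Representing such equations through a subordinator is an idea known from catalytic branching (Fleischmann and Le Gall, 1995). Standard facts on subordinators are taken from Bertoin, 1996. Set

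$$T_y=\inf\{x:S_x>y\},\qquad\kappa(y)=\mathbb Ee^{-bT_y}=b\int_y^\infty K,\qquad G_pf(s)=\mathbb E\int_0^\infty e^{-px}f(s+S_x)\,dx.$$

For bounded Borel $f$ and $g$, write $\mathcal Df=g$ if $f=G_p(g+pf)$ for some $p>0$. By the resolvent equation this then holds for all $p>0$. Constants satisfy $\mathcal Dc=0$, and (4) reads $\mathcal D\psi=R(u,\psi)$. We linearize by the exact identity

$$R(u,\lambda)-R(u,\lambda')=-q\,(\lambda-\lambda'),\qquad q=b-\mathrm i\rho u+\tfrac12(\lambda+\lambda').\tag{8}$$

For constant $u$, the solution of (4) is the following root of $R(u,\cdot)$:

$$\lambda(u)=\mathrm i\rho u-b+D(u),\qquad D(u)=\sqrt{b^2-2\mathrm i(b\rho+b_X)u+\bar\rho^2u^2}.$$

We have $\operatorname{Re}D(u)\ge\sqrt{b^2+\bar\rho^2u^2}$, and $\lambda(u)=\zeta u+O(1)$ for $u\ge0$. Positive constants $c,C$ may change from line to line.

### 5.1 Proof of Theorem 2.1

Put $I=(-k-1,-k]$ and $N=u+\sqrt U$. Let $\psi$, $\psi^0$ and $\psi^1$ solve (4) for $u1_I+U1_{(0,M]}$, $U1_{(0,M]}$ and $u1_I$, respectively. Lemma 6.3(iii) and (19) give

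$$\int_0^M|\psi-\zeta U|\,ds\le C,\qquad\int_I|\psi^1-\zeta u|\,ds\le C.\tag{9}$$

Define

$$z(t)=\mathrm i\rho u+\sqrt{\bar\rho^2u^2+2\zeta U\ell(t)}.$$

The root has argument in $(-\pi/4,\pi/4)$ and real part at least $\bar\rho u$. Thus $|\operatorname{Im}z|\le C\operatorname{Re}z$. Direct substitution gives

$$R(u,z(t))+\zeta U\ell(t)=-\mathrm ib_Xu-bz(t).\tag{10}$$

**1. An a priori bound.** Let $-k-1\le s<0$. Apply Lemma 6.4 to $\psi-0$ on $(s,0)$. The source is $O(N^2)$ and $|\psi|\le CU$, so by (19)

$$|\psi(s)|\le C\big(p+N^2/p+U\Lambda(|s|)/p\big),\qquad p\ge1.$$

Since $\Pi(t)\le\Lambda(t)\le C/t$ for $t\le k+1$, the choice $p=N\sqrt{(k+1)/|s|}$ yields

$$|\psi(s)|+|z(-s)|\le CN|s|^{-1/2}.\tag{11}$$

Together with (9), this shows that $\varrho=\psi-\zeta U1_{(0,M]}$ satisfies $\int_{-k-1}^\infty|\varrho|\le CN$.

**2. The solution on $I$.** Put $\varepsilon=U^{-1/4}$, $\omega=\int_0^\varepsilon\Pi$ and $p=\sqrt{U(\omega+\varepsilon)}\ge U^{3/8}$. Fix $s\in(-k-1,-k-\varepsilon)$ and treat $z=z(-s)$ as a constant. Then $\delta=\psi-z$ satisfies $\mathcal D\delta+q\delta=R(u,z)$ on $(s,s+\varepsilon)$.

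Apply Lemma 6.4 with $T=T_\varepsilon$, and write the exit value as $\delta=\varrho-z+\zeta U1_{(0,M]}$. Since $s+\varepsilon<0$, the point $s+S_T$ can reach $(0,M]$ only by a jump. The compensation formula gives

$$\mathbb E\big[\mathcal E_T1_{(0,M]}(s+S_T)\big]=\mathbb E\int_0^T\mathcal E_x\,\ell(-s-S_x)\,dx.$$

By (10), this contribution nearly cancels the source, and we get

$$|\psi(s)-z|\le Cp+\frac{C(u+|z|)}p+\frac Up\sup_{0\le h\le\varepsilon}|\ell(-s-h)-\ell(-s)|+\mathbb E\,e^{-pT}\big(|z|+|\varrho(s+S_T)|\big).$$

Now integrate over $s$. The supremum integrates to at most $2\omega$, because $\Pi$ is monotone. The time $T$ does not depend on $s$, so the last term integrates to at most $CN\,\mathbb Ee^{-pT}\le CN/(\varepsilon p)$. By (11), the omitted interval of length $\varepsilon$ contributes at most $CN\sqrt\varepsilon$. Therefore

$$\int_I|\psi(s)-z(-s)|\,ds\le C\Big(p+\frac{U\omega}p+\frac N{\varepsilon p}+N\sqrt\varepsilon\Big)\le CN\sqrt{\omega+\varepsilon}.\tag{12}$$

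Taking $u=0$, we obtain the same bound for $\psi^0(s)-\sqrt{2\zeta U\ell(-s)}$.

**3. The remote past.** Let $s_0=-k-1$, and let $\delta$ be either $\psi-\psi^0$ or $\psi^1$. Then $\mathcal D\delta+q\delta=0$ on $(-\infty,s_0)$. By (11) and Lemma 6.3(i),

$$|\delta(s_0+t)|\le CN\chi(t)\quad(t\ge0),\qquad\chi(t)=(1-t)^{-1/2}1_{[0,1)}(t).$$

In the notation of Lemma 6.2, $\langle\chi\rangle\le C$. Lemma 6.4 with $p=N^{1/4}$ and (18) give

$$\int_{s_0-\sqrt N}^{s_0}|\delta|\le C(p\sqrt N+N/p)\le CN^{3/4}.$$

Further to the left, Lemma 6.1 gives $|\delta(s_0-y)|\le CN\,\mathbb E[e^{-bT_y}\chi(S_{T_y}-y)]$. Apply (17) with $q=b$ and $B=1_{(-\infty,-\sqrt N)}$. Then $g\le1/b$ everywhere, $g(t)\le\kappa(\sqrt N/2)/b$ for $t\le\sqrt N/2$, and $\int_{\sqrt N/2}^\infty h\le2\Pi(\sqrt N/2)$. By (19), this region contributes at most $CN\Lambda(\sqrt N/2)\le2CN\Lambda(\sqrt N)$. Hence

$$\int_{-\infty}^{s_0}|\delta|\le CN\big(U^{-1/8}+\Lambda(U^{1/4})\big).\tag{13}$$

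**4. Conclusion.** Express $\mathcal C_{k,M}$ through (5). The three integrands cancel on $(-k,\infty)$. The function $F(u,\cdot)$ is Lipschitz with constant $a_V+\int y\,d\nu$, so (13) controls the integral over $(-\infty,s_0)$. On $I$ we use

$$|F(u,\lambda)-F(u,0)-a_V\lambda|\le\Phi(|\lambda|).$$

The terms $F(u,0)$ cancel. Since $\Phi$ is concave, Jensen's inequality and (11) bound the integrated errors by $3\Phi(CN)\le CN\Phi(\sqrt U)/\sqrt U$. What remains is $a_V\int_I(\psi-\psi^0-\psi^1)$, and (9) and (12) give (6). □

### 5.2 Proof of Theorem 2.2

For $M\le\infty$, let $\psi$ and $\psi^0$ solve (4) for $U1_{(-M,0]}+v$ and $U1_{(-M,0]}$. The difference $\delta=\psi-\psi^0$ equals $\psi_v$ on $[0,\infty)$ and satisfies $\mathcal D\delta+q\delta=0$ on $(-\infty,0)$. By Lemma 6.1,

$$\delta(-y)=\mathbb E\big[\mathcal E_{T_y}\psi_v(S_{T_y}-y)\big].$$

Thus $|\delta|\le\|\psi_v\|_\infty$, and by (18) $\delta$ has an integrable majorant independent of $M$. On $(-M,\infty)$ both solutions agree with those for $M=\infty$. So the limit in $M$ exists, and with $M=\infty$ from now on it equals

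$$\mathcal J(v)+\int_{-\infty}^0B\,\delta\,ds,\qquad B=\int_0^1\partial_\lambda F(U,\psi^0+\theta\delta)\,d\theta.$$

The weight $B$ is bounded, and $B\to a_V$ whenever $\operatorname{Re}\psi^0\to\infty$. By (17), the last integral over $s$ equals $\mu\psi_v(0)g_U(0)+\int_0^\infty g_Uh$. Here $h\in L^1$ does not depend on $U$, $\int_0^\infty h=\int_0^\infty\psi_v\Pi$, and

$$Ug_U(t)=\int_0^\infty\mathbb E\Big[B(-t-S_{x/U})\exp\Big(-\int_0^xU^{-1}q(-t-S_{x'/U})\,dx'\Big)\Big]dx.\tag{14}$$

It suffices to prove three facts: $Ug_U$ is uniformly bounded; $Ug_U(t)\to a_V/\bar\rho$ for $t>0$; and $Ug_U(0)\to2\zeta a_V$ if $\mu>0$.

**1. Boundedness.** Take $p=CU\ge b+\sup|\psi^0|$. By (20),

$$\operatorname{Re}\psi^0(-y)=G_p\big(\operatorname{Re}R+p\operatorname{Re}\psi^0\big)(-y)\ge cU^2G_p1_{(-\infty,0]}(-y)\ge cU\,\mathrm P(S_{1/U}\le y).$$

Let $y_U$ be a median of $S_{1/U}$. Then $\operatorname{Re}q\ge cU$ on $(-\infty,-y_U]$. Independence of increments gives $\mathrm P(S_{j/U}<y_U)\le2^{-j}$. So the integrand in (14) is at most $C(2^{-\lfloor x/2\rfloor}+e^{-cx/2})$ in modulus, uniformly in $t\ge0$ and $U\ge1$. This also justifies taking limits under the integral.

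**2. The case $t>0$.** By Lemma 6.3(iii) and (19), $|\psi^0-\lambda(U)|\le C\Lambda(t)$ on $(-\infty,-t]$. On this half-line, $q/U\to\zeta-\mathrm i\rho=\bar\rho$ and $B\to a_V$ uniformly. Hence $Ug_U(t)\to a_V/\bar\rho$.

**3. The case $t=0$, $\mu>0$.** Taking Laplace transforms in (4) and using (AK), we find

$$\mu\psi^0(s)+\int_s^0\Pi(t-s)\psi^0(t)\,dt=\int_s^0R(U,\psi^0(t))\,dt,\qquad s<0.$$

The uniformly bounded functions $\xi_U(x)=\psi^0(-\mu x/U)/U$ therefore satisfy

$$\xi_U(x)=\int_0^x\big(\tfrac12+\mathrm i\rho\xi_U-\tfrac12\xi_U^2\big)+o(1)$$

locally uniformly. By Gronwall's lemma they converge locally uniformly to the solution of

$$\xi'=\tfrac12+\mathrm i\rho\xi-\tfrac12\xi^2,\qquad\xi(0)=0.$$

Since $\operatorname{Re}\xi'\ge(\bar\rho^2-(\operatorname{Re}\xi)^2)/2$, we have $\operatorname{Re}\xi(x)>0$ for $x>0$. The bound of step 2 gives $|\xi(x)-\zeta|\le C/x$.

Almost surely, $S_x/x\to\mu$ as $x\to0$. Also $\xi''=(\mathrm i\rho-\xi)\xi'$ and $\xi'(0)=1/2$. Consequently

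$$Ug_U(0)\to a_V\int_0^\infty\exp\Big(-\int_0^x(\xi-\mathrm i\rho)\Big)dx=2a_V\int_0^\infty\xi'(x)\,dx=2\zeta a_V.\qquad\square$$

### 5.3 Proof of Theorem 3.1

Call a quantity *determined* if it is the same in both models. Primes refer to the second model. By Lemma 6.3(ii), $\Psi(u)$ is continuous in the values of the grid function $u$. So $-\Psi$ is the continuous logarithm of the joint c.f., and it is determined. By Theorem 2.2, so are $\mathcal J$ and $\mathcal L$.

**1. The parameters $\rho$, $b$ and $b_X$.** Put $\mathcal L_M=a_V(2\zeta\mu+\bar\rho^{-1}\int_0^M\Pi)$. Its real part is at least $c(\mu+\int_0^M\Pi)>0$.

Fix $u\in\mathbb R$ and let $v=u1_{(0,M]}$. Lemma 6.3(iii) gives $|\psi_v(t)-\lambda(u)|\le C\kappa(M-t)$ on $[0,M]$. Chebyshev's inequality for oppositely monotone functions gives

$$\int_0^M\kappa(M-t)\Pi(t)\,dt\le\frac1M\int_0^M\kappa\cdot\int_0^M\Pi.$$

Since $\kappa(\infty)=0$, we obtain $\mathcal L(u1_{(0,M]})=(\lambda(u)+o(1))\mathcal L_M$ as $M\to\infty$. Thus $\lambda(u)/\lambda(1)$ is determined for every $u$.

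As $u\to+\infty$, we have $\lambda(u)/\lambda(-u)\to\zeta^2$. This determines $\zeta$, because $\operatorname{Re}\zeta>0$. The limit $\lambda(u)/u\to\zeta$ then determines the function $\lambda$ itself. The equation $R(1,\lambda(1))=0$ determines $\mathrm ib_X+b\lambda(1)$, and hence $b$ and $b_X$. So $R=R'$.

Finally, Lemma 6.3(iii) and dominated convergence give $\mathcal L(u1_{(0,1]})/(\zeta u)\to\mathcal L_1$ as $u\to\infty$. So $\mathcal L_1$ is determined.

**2. The kernel up to a time scale.** Put $u=w\sqrt U$ in (6), divide by $\sqrt U$ and let $U\to\infty$. Differentiating the limit in $w$ shows that

$$a_V\int_k^{k+1}\big(1-(1+z\ell(t))^{-1/2}\big)dt\tag{15}$$

is determined for $z=2\zeta/(\bar\rho w)^2$, $w>0$. It is holomorphic in $\operatorname{Re}z>0$, so it is determined for all $z>0$.

Let $\pi$ be the image under $\ell$ of the measure $a_Vdt$ on $(k,k+1)$, restricted to $(0,\infty)$. Letting $z\to\infty$ in (15) gives the mass of $\pi$. So the function

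$$\int(1+zx)^{-1/2}\pi(dx)=\int\mathbb Ee^{-zx\xi}\,\pi(dx),\qquad\xi\sim\mathrm{Gamma}(1/2),$$

is determined. It is the Laplace transform of the multiplicative convolution of $\pi$ with the law of $\xi$. The Mellin transform $\mathbb E\xi^{\mathrm it}=\Gamma(\frac12+\mathrm it)/\Gamma(\frac12)$ has no zeros, so $\pi$ is determined.

Now let $M\to\infty$, so that $\ell\uparrow\Pi$. For every $x>0$ and $k\ge0$, the quantity

$$a_V\operatorname{Leb}\{t\in(k,k+1):\Pi(t)>x\}$$

is determined. Summing over $k$ determines $a_V\operatorname{Leb}\{\Pi>x\}$. Taking $k=0$ and integrating over $x$ determines $a_V\int_0^1\Pi$, and then $\mathcal L_1$ determines $a_V\mu$.

Put $\theta=a_V'/a_V$. As $\Pi$ is monotone and right-continuous, we conclude that $\Pi'(t)=\Pi(\theta t)$ and $\mu'=\mu/\theta$. In other words, $S'$ has the law of $S/\theta$.

**3. The time scale.** By uniqueness in (4), $\psi'_{u1_{(0,1]}}(t)=\psi_{u1_{(0,\theta]}}(\theta t)$. Use (7) to define $\mathcal L$ off the grid as well. Then

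$$\mathcal L(u1_{(0,1]})=\mathcal L'(u1_{(0,1]})=\mathcal L(u1_{(0,\theta]}).$$

Apply Lemma 6.1 to $\psi_{u1_{(0,\theta]}}-\lambda(u)$, which equals $-\lambda(u)$ on $[\theta,\infty)$. As $u\to0$ we have $q\to b$ uniformly. So $\psi_{u1_{(0,\theta]}}(t)/\lambda(u)\to1-\kappa(\theta-t)$ uniformly on $[0,\theta]$, and

$$\operatorname{Re}\frac{\mathcal L(u1_{(0,\theta]})}{a_V\lambda(u)}\longrightarrow2\bar\rho\mu\,(1-\kappa(\theta))+\frac1{\bar\rho}\int_0^\theta(1-\kappa(\theta-t))\,\Pi(t)\,dt.$$

The support of $K(t)dt$ is a closed additive semigroup containing arbitrarily small positive numbers, so it is $[0,\infty)$. Thus $\kappa$ is strictly decreasing, and the last expression is strictly increasing in $\theta$. It follows that $\theta=1$. Hence $a_V=a_V'$, $K=K'$, and $\psi_v=\psi_v'$ for all $v$.

**4. The jumps.** Let $\hat F=F-F'$. Subtract the identities $\mathcal J=\mathcal J'$ for $v$ and for $v(\cdot+1)1_{(0,\infty)}$. This gives

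$$\int_0^1\hat F(v(s),\psi_v(s))\,ds=0.\tag{16}$$

Truncating $v$ at $M$ changes $\psi_v$ on $(0,1)$ by $O(\kappa(M-1))$, by Lemma 6.1. So (16) also holds for $v=u1_{(0,1]}+\tilde u1_{(1,\infty)}$.

Put $\varepsilon=\lambda(\tilde u)-\lambda(u)$. The function $\delta=\psi_v-\lambda(u)$ equals $\varepsilon$ on $[1,\infty)$. On $(0,1)$ it satisfies $\mathcal D\delta+q\delta=0$ with $q=D(u)+\delta/2$. Lemma 6.1 gives first $|\delta|\le|\varepsilon|$ on $(0,1)$ and then, uniformly there,

$$\delta(s)=\varepsilon\big(\mathbb Ee^{-D(u)T_{1-s}}+O(\varepsilon)\big).$$

For $j\ge0$, the function

$$I_j(u)=\int_0^1\big(\mathbb Ee^{-D(u)T_t}\big)^j\,dt$$

is real analytic on $\mathbb R$ and positive at $u=0$. Fix $u\ne0$ outside the countable union of the zero sets of these functions. Then $\operatorname{Re}\lambda(u)>0$, and $\hat F(u,\cdot)$ is holomorphic in the right half-plane.

Suppose that $\hat F(u,\cdot)$ is not identically zero, and let $c_j$ be its first nonzero Taylor coefficient at $\lambda(u)$. Since $\lambda$ is real analytic and not constant, we can let $\tilde u\to u$ with $\varepsilon\ne0$. Dividing (16) by $\varepsilon^j$ gives $c_jI_j(u)=0$, a contradiction.

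So $\hat F(u,\cdot)=0$ for a dense set of $u$, and $F=F'$ by continuity. Uniqueness in the Lévy-Khintchine formula gives $a_X=a_X'$ and $\nu=\nu'$. □

### 5.4 Proof of Theorem 3.2

We first show that $\Psi(u)$ is continuous on $\Theta$ for each grid function $u$. Along a convergent sequence of models, indexed by $j$, the numbers $b^{(j)}$ converge. The measures defining $G_p^{(j)}$ converge weakly to an atomless limit, as their Laplace transforms show. The contraction in the proof of Lemma 6.3 is uniform along the sequence, so

$$\|\psi_u^{(j)}-\psi_u\|_\infty\le C\big\|(G_p^{(j)}-G_p)\big(p\psi_u+R(u,\psi_u)\big)\big\|_\infty+o(1).$$

The function $p\psi_u+R(u,\psi_u)$ is a bounded uniformly continuous function plus a step function with finitely many jumps. Hence the right side tends to zero. Lemma 6.3(ii) and the tightness of $K^{(j)}(t)dt$ upgrade this to convergence in $L^1$. The functions $F^{(j)}(0,\cdot)$ are uniformly Lipschitz, so $\Psi^{(j)}(u)\to\Psi(u)$.

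By Theorem 3.1, the continuous map from $\Theta$ to the sequences $(e^{-\Psi(u_j)})_{j\ge1}$ is injective. Since $\Theta$ is compact, its inverse is uniformly continuous for the distance used in the criterion. By tightness, $\kappa(y)\to0$ uniformly on $\Theta$. Lemma 6.5 then shows that the criterion at the true model tends to zero in mean, uniformly on $\Theta$. The triangle inequality finishes the proof. □

### 5.5 Proof of Theorem 3.3

Write $\alpha=H+1/2$ and $U=U_n$, and take $k=0$, $M=1$. All constants depend only on $\eta$ and $L$, and we may assume that $n$ is large. On $\mathcal A(\eta,L)$ we have $\Lambda(y)\le Cy^{-\eta}$ for $y\ge1$ and $\Phi(z)\le Cz^{1-\eta}$. Since also $1-\alpha\ge\eta$, it follows that $r(U)\le CU^{-\eta/8}$.

**1. Stochastic error.** Let $\phi(u,v)=\mathbb E\phi_n(u,v)$, and let $u\in[0,U]$, $v\in\{0,U\}$. By (5) and Lemma 6.3(ii), $|\phi|\ge e^{-CU^2}$. By Lemma 6.5 and (19), $\mathbb E|\phi_n-\phi|^2\le CU^2n^{-\eta}$.

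Since $\mathbb E|Y_1|\le C$, the Lipschitz constant of $\phi_n-\phi$ in $u$ has bounded mean. A grid of mesh $n^{-\eta/4}$ therefore gives $\mathbb E\sup|\phi_n-\phi|\le Cn^{-\eta/4}$. Outside an event of probability $Cn^{-\eta/8}$, the supremum is at most $n^{-\eta/8}$. As $e^{CU^2}=n^{o(1)}$, we then have

$$|\mathcal C_n(u)-\mathcal C_{0,1}(u,U)|\le1,\qquad0\le u\le U.$$

**2. Expansion of the limit.** Let $Q(z)=1+z/2-\sqrt{1+z}$. For $\operatorname{Re}z\ge0$ we have $|Q'(z)|\le C(1\wedge|z|)$. With $u=w\sqrt U$, $w\ge1$ and $x=2/(\bar\rho w)^2$,

$$\sqrt{\bar\rho^2u^2+2\zeta U\ell}-\bar\rho u=\frac{\zeta U\ell}{\bar\rho u}-\bar\rho u\,Q(x\zeta\ell).$$

On $(0,1)$ we have $\ell(t)=\beta t^{-\alpha}+O(t^{\eta-\alpha})$. Since $2\alpha-\eta\ge1+\eta$,

$$\Big|\int_0^1Q(x\zeta\ell)\,dt-\int_0^\infty Q(x\zeta\beta t^{-\alpha})\,dt\Big|\le C\int_0^\infty(1\wedge xt^{-\alpha})\,xt^{\eta-\alpha}dt+Cx^2\le Cx^{(1+\eta)/\alpha}.$$

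By scaling and analytic continuation, the second integral on the left equals $(x\zeta\beta)^{1/\alpha}\int_0^\infty Q(t^{-\alpha})dt$. The last factor lies in $[c,C]$.

Theorem 2.1 and step 1 now give, for $\sqrt U\le u\le U$,

$$\mathcal C_n(u)=A_1+\frac{A_2}u+A_3\sqrt U\,w^{1-2/\alpha}\Big(1+O\big(w^{-2\eta/\alpha}+w^{2/\alpha}U^{-\eta/8}\big)\Big),$$

where $A_1,A_2,A_3$ do not depend on $u$, and $c\le|A_3|\le C$.

**3. Conclusion.** The combination $\mathcal Y_n$ removes the first two terms. It multiplies the third by $(1-2^{1-2/\alpha})(1-2^{2-2/\alpha})\ge c$. For $w$ of order $U^{\eta/64}$, the relative error is $O(U^{-\eta^2/32})$. Thus

$$|\mathcal Y_n(v_n)/\mathcal Y_n(2v_n)|=2^{2/\alpha-1}\big(1+O(U^{-\eta^2/32})\big).$$

So $|H_n-H|\le C\log^{-\eta^2/96}n$ outside an event of probability $Cn^{-\eta/8}$. Since $H_n$ is bounded, the theorem follows. □

## 6 Auxiliary results

**Lemma 6.1.** *Let $q$ and $f$ be bounded with $\operatorname{Re}q\ge b$, and let $\mathcal D\delta+q\delta=f$ on $(s,s+y)$, where $0<y\le\infty$. Put $\mathcal E_x=\exp(-\int_0^xq(s+S_{x'})\,dx')$. Then*

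$$\delta(s)=\mathbb E\int_0^{T_y}\mathcal E_xf(s+S_x)\,dx+\mathbb E\big[\mathcal E_{T_y}\delta(s+S_{T_y})\big].$$

*The last term is absent if $y=\infty$.*

*Proof.* The function $\delta=G_b(\mathcal D\delta+b\delta)$ is continuous, since $K\in L^1$. By the Markov property,

$$\mathcal E_x\delta(s+S_x)+\int_0^x\mathcal E_{x'}(\mathcal D\delta+q\delta)(s+S_{x'})\,dx'$$

is a martingale when $q\equiv b$. Integration by parts extends this to general $q$. The martingale is bounded, so we may stop it at $T_y$. □

**Lemma 6.2.** *For a Borel function $\chi$ on $[0,\infty)$, put $\langle\chi\rangle=\mu\chi(0)+\int_0^\infty\chi\Pi$, and assume $\langle|\chi|\rangle<\infty$. Let $B$ and $q$ be bounded with $\inf\operatorname{Re}q>0$. Then*

$$\int_0^\infty B(-y)\,\mathbb E\Big[e^{-\int_0^{T_y}q(S_x-y)dx}\chi(S_{T_y}-y)\Big]dy=\mu\chi(0)g(0)+\int_0^\infty g(t)h(t)\,dt,\tag{17}$$

*where*

$$g(t)=\mathbb E\int_0^\infty B(-t-S_x)\,e^{-\int_0^xq(-t-S_{x'})dx'}dx,\qquad h(t)=\int_{(t,\infty)}\chi(y-t)\,m(dy),$$

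*and $\int_a^\infty h=\int_0^\infty\chi(t)\Pi(t+a)\,dt$ for $a\ge0$. Moreover, for $p,y>0$,*

$$\int_0^\infty\mathbb E\big[e^{-pT_t}\chi(S_{T_t}-t)\big]dt=\frac{\langle\chi\rangle}p,\tag{18}$$

$$\mathbb Ee^{-pT_y}\le\frac1y\int_0^y\mathbb Ee^{-pT_t}\,dt\le\frac{\Lambda(y)}p.\tag{19}$$

*Proof.* Split the levels $y$ into the range of $S$ and the gaps $(S_{x-},S_x)$. Lebesgue measure on the range is the image of $\mu\,dx$ under $S$. With $A(x,y)=B(-y)\exp(-\int_0^xq(S_{x'}-y)\,dx')$, the left side of (17) is therefore the mean of

$$\mu\chi(0)\int_0^\infty A(x,S_x)\,dx+\sum_x\int_0^{S_x-S_{x-}}A(x,S_{x-}+t)\,\chi(S_x-S_{x-}-t)\,dt.$$

Apply the compensation formula to the sum. Time reversal of $S$ on $[0,x]$ gives $\int_0^\infty\mathbb EA(x,S_x+t)\,dx=g(t)$, which proves (17). The formula for $\int_a^\infty h$ follows from Fubini's theorem. The case $B=1$, $q=p$ is (18).

Let $\xi$ be an independent exponential time with rate $p$. Then $\mathbb Ee^{-pT_t}=\mathrm P(S_\xi>t)$, which decreases in $t$. Since $\mathbb E(S_x\wedge y)\le x(\mu+\int_0^y\Pi)$, we obtain (19). □

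**Lemma 6.3.** *For bounded Borel $u$, equation (4) has a unique bounded solution with $\operatorname{Re}\psi_u\ge0$. It is uniformly continuous, and $\psi_u(s)$ depends only on the restriction of $u$ to $(s,\infty)$. Moreover:*

*(i) $|\psi_u|\le C\|u\|_\infty$ and $|\operatorname{Im}\psi_u|\le C(1+\operatorname{Re}\psi_u)$.*

*(ii) $|\psi_u-\psi_v|\le G_b|R(u,\psi_v)-R(v,\psi_v)|$. In particular, $|\psi_u|\le G_b|R(u,0)|$.*

*(iii) If $u$ equals a constant $u_0$ on $(s,s+y)$, then*

$$|\psi_u(s)-\lambda(u_0)|\le C\|u\|_\infty\,\mathbb E\exp\big(-\max(b,\bar\rho|u_0|/2)\,T_y\big).$$

*Proof.* For $\lambda=x+\mathrm iy$, real $v$ and $c_0=(1-|\rho|)/2$, direct computation gives

$$\operatorname{Re}R(v,\lambda)\ge c_0(v^2+y^2)-bx-\tfrac12x^2,\qquad\operatorname{Im}R(v,\lambda)=-b_Xv-by+x(\rho v-y),\tag{20}$$

$$\operatorname{Re}\big(\bar\lambda R(v,\lambda)\big)=\tfrac12x(v^2-|\lambda|^2)-b_Xvy-b|\lambda|^2.$$

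We may assume $\|u\|_\infty>0$. Set $C_0=2/c_0$, $C_1=1+b_X^2/(4b)$ and $C_2=1+|b_X|/b$. Consider the compact convex set

$$\Sigma=\{x\ge0,\ |y|\le C_0x+C_1,\ |\lambda|\le C_2\|u\|_\infty\}.$$

Let $|v|\le\|u\|_\infty$. On the circular part of the boundary, $\operatorname{Re}(\bar\lambda R)<0$. Where $\pm y=C_0x+C_1$, we have $x\le|y|/C_0$, and (20) gives

$$\pm\operatorname{Im}R-C_0\operatorname{Re}R\le|b_Xv|-bC_1+\frac{|vy|}{C_0}+\frac{y^2}{2C_0}-2(v^2+y^2)\le|b_Xv|-v^2-bC_1<0.$$

Also $x+\operatorname{Re}R/p\ge0$ on $\Sigma$ for large $p$. By compactness, $\lambda\mapsto\lambda+R(v,\lambda)/p$ maps $\Sigma$ into itself for large $p$, uniformly in $v$. Since $\partial_\lambda R$ is bounded on $\Sigma$ and has real part at most $-b$, this map is Lipschitz with constant $1-b/(2p)$ for large $p$.

Equation (4) is equivalent to $\psi=pG_p(\psi+R(u,\psi)/p)$, and $pG_p$ is an average over points to the right. Banach's fixed point theorem gives a $\Sigma$-valued solution with the stated dependence on $u$. This proves (i). The same Lipschitz bound holds on any half-disc for large $p$, which gives uniqueness. Uniform continuity follows from $K\in L^1$.

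Part (ii) follows from (8) and Lemma 6.1 with $y=\infty$. For (iii), apply Lemma 6.1 to $\psi_u-\lambda(u_0)$, for which $\operatorname{Re}q\ge(b+\operatorname{Re}D(u_0))/2$. □

The next lemma uses the quadratic term of $R$ to increase the killing rate, as in estimates of Keller-Osserman type.

**Lemma 6.4.** *In Lemma 6.1, let $\delta=\psi-\tilde\psi$, and let $q$ be given by (8) for the pair $\psi,\tilde\psi$. Suppose both functions take values in $\{\operatorname{Re}\lambda\ge0,\ |\operatorname{Im}\lambda|\le C(1+\operatorname{Re}\lambda)\}$. Then, for every $p\ge1$, the formula of Lemma 6.1 holds up to an error $O(p)$ with a modified $q$ for which $|\mathcal E_x|\le e^{-px}$.*

*Proof.* Replace $q$ by $\tilde q=q+p1_{\{\operatorname{Re}q<p\}}$. Where $\operatorname{Re}q<p$, we have $\operatorname{Re}(\psi+\tilde\psi)<2p$, and so $|\delta|\le Cp$. The additional source $(\tilde q-q)\delta$ is therefore $O(p^2)$, and it contributes $O(p)$. □

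**Lemma 6.5.** *Let $u$ be a grid function vanishing outside $(-M,0]$, with $\|u\|_\infty\le U$ and $U\ge1$. Put $\xi_j=\exp(\mathrm i\int u(t-j)\,dX_t)$. Then $|\operatorname{Cov}(\xi_0,\xi_j)|\le CMU^2\kappa(j-M)$ for $j\ge M$.*

*Proof.* Let $v=-u(\cdot-j)$ and $J=(j-M,j]$. Since $\operatorname{Re}\Psi\ge0$,

$$|\operatorname{Cov}(\xi_0,\xi_j)|\le|\Psi(u+v)-\Psi(u)-\Psi(v)|\le C\int_{-\infty}^0\big(|\psi_{u+v}-\psi_u|+|\psi_v|\big)ds.$$

By Lemma 6.1, each term of the integrand at $s=-y$ is at most $\mathbb E[e^{-bT_y}|\psi_v|(S_{T_y}-y)]$. By Lemma 6.3(ii) and the strong Markov property, this is at most $CU^2G_b1_J(-y)$. Finally, $\int_0^\infty G_b1_J(-y)\,dy\le M\kappa(j-M)/b$. □

## 7 Appendix

### 7.1 The transform formula

We adapt the martingale argument of Abi Jaber, Larsson and Pulido, 2019 and Bondi, Livieri and Pulido, 2024 to the stationary setting.

**Proposition 7.1.** *Under (AK), (AE) and (AM), every solution of (1)-(2) satisfies (5).*

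*Proof.* Put $\psi=\psi_u$, $f=R(u,\psi)+b\psi$ and $d\Xi=a_Vdt+\sqrt V\,dW_2+dZ_2$. By Lemma 6.3, $\psi$ and $f$ are bounded and integrable. Fix $t$, and let $h_t$ be the function $h$ of Lemma 6.2 for $\chi=\psi(t+\cdot)$. Then $h_t$ is integrable and $\operatorname{Re}h_t\ge0$.

Lemma 6.1 and (17), with $q=b$ and arbitrary $B$, give for almost every $s<t$

$$\psi(s)=\int_s^tK(r-s)\big(f(r)+h_t(t-r)\big)dr+\mu\psi(t)K(t-s).$$

Integrate against $d\Xi_s$. The stochastic Fubini theorem applies because $K\in L^1\cap L^2$ and $V$ has bounded mean. By (2), for almost every $t$,

$$A_t:=\int_{-\infty}^t\psi\,d\Xi-\int_{-\infty}^tfV\,ds=\mu\psi(t)V_t+\int_{-\infty}^th_t(t-r)V_r\,dr.$$

By right-continuity, $\operatorname{Re}A_t\ge0$ for all $t$, and $A_t=0$ to the right of the support of $u$. Itô's formula and the definitions of $F$ and $R$ show that

$$\exp\Big(\mathrm i\int_{-\infty}^tu\,dX-A_t+\int_{-\infty}^tF(u,\psi)\,ds\Big)$$

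is a local martingale. It is bounded and tends to one in probability as $t\to-\infty$. So its mean is one, and taking $t$ large gives (5). □

### 7.2 Existence

The following statement is not used in the proofs above. It shows that all parameter values we consider occur. The method is the Hawkes approximation of Jaisson and Rosenbaum, 2016.

**Proposition 7.2.** *Under (AK), (AE) and (AM), equations (1)-(2) have a weak solution.*

*Proof.* Let $K_N\ge0$ be the kernel given by (AK) with $b+N$ in place of $b$. Given $(Z_1,Z_2)$, the cluster construction yields a stationary point process $\mathcal N$ with intensity $N^2V^N$, where

$$V^N=K_N*(a_Vdt+dZ_2+N^{-1}d\mathcal N).$$

This is possible because the branching ratio $N/(b+N)$ is less than one. The martingale $dM^N=N^{-1}d\mathcal N-NV^Ndt$ has jumps of size $1/N$ and predictable variation $\int V^N$. Since $K=\sum_{j\ge0}N^jK_N^{*(j+1)}$, we have

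$$V^N=K*(a_Vdt+dZ_2+dM^N).$$

Hence $\mathbb E(V_t^N)^2$ is bounded uniformly in $N$ and $t$.

It follows that $(\int V^N,M^N,Z_1,Z_2)$ is tight (Jacod and Shiryaev, 2003, Theorem VI.4.13), and that the increments of $M^N$ over bounded intervals are bounded in $L^4$. In any limit, the first component has a density $V\ge0$ with bounded second moment. In the joint filtration, $M$ is a continuous martingale with bracket $\int V$, and $(Z_1,Z_2)$ is a Lévy process.

The identity $\mathbb E(\int k\,dM^N)^2=\mathbb EV_0^N\int k^2$ lets us approximate deterministic integrands by step functions, uniformly in $N$. So the time-integrated equation passes to the limit. On an extension of the probability space, write $dM=\sqrt V\,dW_2$ and put $W_1=\rho W_2+\bar\rho W^\perp$, with an independent Wiener process $W^\perp$. □
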